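\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{model}{Model}
\newtheorem{technique}{Approximation}
\renewcommand{\thetechnique}{\alph{technique}}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathscr B}
\newcommand{\T}{\mathscr T}
\newcommand{\Rel}{\mathscr R}
\newcommand{\vv}{\mathbf v}
\newcommand{\x}{\mathbf x}
\newcommand{\bdelta}{\boldsymbol\delta}
\newcommand{\bomega}{\boldsymbol\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\elin}{\eps^{\mathrm{lin}}_\ell}
\newcommand{\ebin}{\eps^{\mathrm{bin}}_\ell}
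\newcommand{\eint}{\eps^{\mathrm{int}}_\ell}
\DeclareMathOperator{\hyp}{hyp}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\conv}{conv}

\title{Optimal Relaxations of Representation Objectives:\\ An Exact Error Formula for Functions of a Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately $\ell$ binary variables can relax the constraint $f\le\phi(y/z)$, which arises when expected representation is maximized in redistricting. Fravel et al.~\cite{Fravel} placed their logarithmic embedding between a piecewise-linear and a stepwise approximation, and obtained error $O(2^{-\ell})$. For a class of functions $\phi$ that includes the probit and logistic curves, we give an exact max--min formula for the best error of any mixed-binary linear or convex formulation. It holds for every $\ell$ and every convex polygonal domain. When the domain is given by bounds on $y/z$ and $z$, this error is $(1+O(2^{-\ell}))\Lambda^2/(8\cdot4^{\ell})$ for an explicit constant $\Lambda$, and general integer variables do not lower the constant. For analytic $\phi$, linear formulations of size $O(\ell^2)$ come arbitrarily close to that constant. For a function of a sum of $s$ ratios, the best error is $\Theta(4^{-\ell/s})$.
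\end{abstract}

\section{Introduction}

This paper concerns dual bounds for the problem
\begin{equation}\label{eq:problem}
\max\Big\{\sum_{j=1}^m\phi\Big(\sum_{t=1}^s\frac{y_{jt}}{z_{jt}}\Big)\ \Big|\ (\x,\mathbf y,\mathbf z)\in\mathscr S\Big\},
\end{equation}
in which $\phi$ is increasing and $\mathscr S$ is described by mixed-integer linear constraints. Replacing each of the $m$ terms by a mixed-integer linear relaxation produces such a bound. We ask how small the error in one term can be made with $\ell$ binary variables, and which formulations achieve it.

\subsection{Background on Representation Objectives}
In the redistricting models of Fravel, Hildebrand, Goedert, Travis and Pierson~\cite{Fravel}, the set $\mathscr S$ describes partitions of a state into $m$ contiguous districts of similar population. Each ratio is a population share or a vote share, and $\phi$ is a probit curve that turns shares into the probability of an election outcome. Their Black representation objective has $s=1$, and their partisan objective has $s=2$.

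For $s=1$ they use a logarithmic embedding (LogE), which divides the $(y,z)$-plane into $2^\ell$ sectors. Their main theorem~\cite[Section~5.1]{Fravel} states that the image of LogE in the $(y/z,f)$-plane contains the piecewise-linear interpolant of $\phi$. They also show that this image lies under the stepwise overestimate of $\phi$. The interpolant has error $O(4^{-\ell})$, but it is not a linear model in $(y,z)$. The guarantee for LogE is the stepwise one, $O(2^{-\ell})$, which the authors expected to be pessimistic. For $s\ge2$ they give a stepwise model with error $O(1/\ell)$.

\subsection{Integer Programming Relaxations of Nonconvex Functions}
Selecting one of $2^\ell$ polytopes with $\ell$ binary variables is well understood~\cite{VAN,VN,LHH}. The harder matter is the choice of the polytopes. For quadratics, the sawtooth relaxation~\cite{BHH,Beach} models a square with size $O(\ell)$ and error $O(4^{-\ell})$. Writing a product as a difference of squares then gives the same order for a one-sided bilinear constraint. Optimal triangulations for a product are studied in~\cite{ARW,BHHtri}. Convex relaxations of fractional and composite functions are developed in~\cite{HLT,ZHT}.

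On the side of lower bounds, the basic tool is the midpoint lemma of Lubin, Vielma and Zadik~\cite{LVZ}. The recent work closest to our approach is that of Duguet, Ngueveu and Lamothe~\cite{DNL}. They bound the number of pieces in a piecewise-linear approximation from below by the chromatic and clique numbers of an incompatibility hypergraph, and they report that no exact method is known for general bivariate functions. We work with one-sided relaxations and convex pieces. For our objectives we prove that the corresponding clique bound is exact.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:exact}, gives the best error for a single ratio exactly. Take $2^\ell+1$ points on the graph of $\phi(y/z)$, in order of ratio, and record how far each chord between consecutive points rises above the graph. The best error is the largest possible value of the smallest of these numbers.

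We then evaluate this error asymptotically, including its leading constant (Theorem~\ref{thm:constant}). The matching formulation is explicit. Its binary variables choose a factor by which $(y,z)$ is scaled, and one fixed list of inequalities is imposed on the scaled point. In contrast, we show that LogE has error at least of order $2^{-\ell}$ for every choice of breakpoints (Proposition~\ref{prop:loge}). A given accuracy therefore needs only half as many binary variables as in LogE, up to an additive constant. Finally, we reduce the size of the formulation to $O(\ell^2)$ (Theorem~\ref{thm:compact}) and find the optimal order for several ratios (Theorem~\ref{thm:multi}). Table~\ref{tab:summary} compares the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{clll}
\hline
Ratios & Formulation & Size & Error\\
\hline
$1$ & LogE~\cite{Fravel}, best breakpoints & $O(2^\ell)$ & $\Theta(2^{-\ell})$\\
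$1$ & Best possible (Theorems~\ref{thm:exact} and~\ref{thm:constant}) & any & $(1+O(2^{-\ell}))\Lambda^2/(8\cdot4^\ell)$\\
$1$ & Theorem~\ref{thm:compact}, any fixed $\tau>0$ & $O(\ell^2)$ & at most $(1+\tau)\Lambda^2/(8\cdot4^\ell)$\\
\hline
$s$ & Stepwise~\cite{Fravel} & $O(\ell^s)$ & $O(1/\ell)$\\
$s$ & Uniform triangulation, encoded as in~\cite{VAN} & $O(2^\ell)$ & $O(2^{-\ell/s})$\\
$s$ & Theorem~\ref{thm:multi} (optimal order) & $O(\ell^2)$ & $\Theta(4^{-\ell/s})$\\
\hline
\end{tabular}
\caption{Error in one probit term when $\ell$ binary variables are used.}
\label{tab:summary}
\end{table}

\paragraph{On the Meaning of Optimality.}
Optimality refers throughout to the uniform error in one term of~\eqref{eq:problem}. We make no claim about solver running times.

\subsection{Outline}
Section~\ref{sec:prelim} defines the relaxations and analyzes LogE. Section~\ref{sec:exact} proves the exact formula. Section~\ref{sec:explicit} constructs the explicit formulation and computes $\Lambda$, and Section~\ref{sec:compact} reduces its size. Section~\ref{sec:multi} treats several ratios, and Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:lp} contains the proof of a lemma on small linear systems.

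\section{Relaxations via the Hypograph}\label{sec:prelim}

Write $\vv=(y,z)$ and $r(\vv)=y/z$. Let $\B\subset\{z>0\}$ be a compact convex polygon with nonempty interior, and let $[a,b]=r(\B)$. Until Section~\ref{sec:multi} we assume that
\begin{equation}\label{eq:assume}
\phi\in C^3[a,b],\qquad \phi'>0,\qquad (\phi')^{-1/2}\text{ is convex on }[a,b].
\end{equation}
The last condition says that $\phi$ has nonpositive Schwarzian derivative. It holds whenever $\phi'$ is log-concave, so it covers probit, logistic, exponential and linear functions. Put
\[
\psi(\vv)=\phi(r(\vv)),\qquad J=[\phi(a),\phi(b)],\qquad N=2^\ell,
\]
and let $|J|$ be the length of $J$. Explicit constants will be computed for the trapezoid
\[
\T=\{(y,z)\mid a\le y/z\le b,\ \check z\le z\le\hat z\},\qquad \theta=\ln(\hat z/\check z)>0,
\]
which expresses bounds on the share and on the population of a district. Constants in $O(\cdot)$ may depend on $\phi$, the domain and other fixed parameters, but not on $\ell$.

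\begin{definition}[Relaxations and Formulations]
Let $\hyp(\psi)=\{(\vv,f)\in\B\times\R\mid f\le\psi(\vv)\}$. A set $\Rel$ is an \emph{$\eps$-relaxation}, or has \emph{error at most $\eps$}, if $\hyp(\psi)\subseteq\Rel\subseteq\hyp(\psi+\eps)$.

A \emph{formulation} of $\Rel$ with $\ell$ binary (respectively, integer) variables is a convex set of points $(\vv,f,\mathbf u,\bdelta)$ whose members with $\bdelta\in\{0,1\}^\ell$ (respectively, $\bdelta\in\Z^\ell$) project onto $\Rel$. It is \emph{linear} if it is given by finitely many linear constraints with real coefficients. Its \emph{size} is then the number of variables and constraints.
\end{definition}

Let $\elin$, $\ebin$ and $\eint$ be the infima of the error over, respectively, linear formulations with $\ell$ binary variables, all formulations with $\ell$ binary variables, and all formulations with $\ell$ integer variables. Clearly $\elin\ge\ebin\ge\eint$.

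\begin{definition}[Chords and Gaps]
The \emph{chord} of $\vv,\vv'\in\B$ is the segment from $(\vv,\psi(\vv))$ to $(\vv',\psi(\vv'))$. Its \emph{gap} is
\[
\gap(\vv,\vv')=\max_{0\le\lambda\le1}\big\{(1-\lambda)\psi(\vv)+\lambda\psi(\vv')-\psi((1-\lambda)\vv+\lambda\vv')\big\}.
\]
The value of the expression in braces at $\lambda=\frac12$ is the \emph{midpoint gap}.
\end{definition}

The following is the midpoint argument of~\cite{LVZ}. It is valid for any function on a convex domain of any dimension.

\begin{lemma}\label{lem:pigeon}
Suppose that an $\eps$-relaxation has a formulation with $\ell$ integer variables. Then among any $N+1$ points of $\B$, two have midpoint gap at most $\eps$. If the variables are binary, two have gap at most $\eps$.
\end{lemma}
\begin{proof}
Lift each point $(\vv,\psi(\vv))$ to the formulation. Two of the vectors $\bdelta$ agree modulo $2$, so the midpoint of the corresponding chord belongs to $\Rel$. In the binary case the two vectors are equal, and the whole chord belongs to $\Rel$.
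\end{proof}

Chords are easily described in terms of the ratio. Suppose that $r=r(\vv)<r'=r(\vv')$. The convex combination of $\vv$ and $\vv'$ with ratio $r+t(r'-r)$ has weights proportional to $z'(1-t)$ and $zt$. The height of the chord at that point is therefore
\begin{equation}\label{eq:chord}
\phi(r)+\big(\phi(r')-\phi(r)\big)H_{z/z'}(t),\qquad\text{where}\quad H_c(t)=\frac{ct}{ct+1-t}.
\end{equation}
If $c\le1$ then $H_c(t)\le t$ on $[0,1]$. If $c\ge1$ then
\begin{equation}\label{eq:tanh}
\max_{0\le t\le1}\big(H_c(t)-t\big)=\frac{\sqrt c-1}{\sqrt c+1}=\tanh\frac{\ln c}{4},
\end{equation}
and the maximum is attained at $t=1/(1+\sqrt c)$.

\subsection{The Error of the Logarithmic Embedding}
Choose breakpoints $a=b_0<\dots<b_N=b$ and compact intervals $Z_0,\dots,Z_N\subset(0,\infty)$. The binary variables of LogE select one of the cells
\[
C_k=\conv\{(b_iz,z,\phi(b_i))\mid z\in Z_i,\ i\in\{k-1,k\}\},\qquad k=1,\dots,N.
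\]
By a \emph{LogE relaxation} we mean a relaxation formed by the points of $\B\times\R$ that lie on or below a vertical translate of $\bigcup_kC_k$. The translation allows the dual bound to be made valid.

\begin{proposition}\label{prop:loge}
\leavevmode
\begin{enumerate}
\item[(i)] The image of $\bigcup_kC_k$ under $(\vv,f)\mapsto(r(\vv),f)$ contains the graph of the piecewise-linear interpolant of $\phi$ if and only if $Z_{k-1}\cap Z_k\neq\emptyset$ for all $k$.
\item[(ii)] For $\B=\T$, the infimum of the error over all LogE relaxations with $N$ cells is
\[
\frac{|J|\tanh(\theta/4)}{N}+O(N^{-2}).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The cell $C_k$ is the union of the chords that join its two defining segments. For $0<t<1$ we have $H_c(t)=t$ exactly when $c=1$. Hence~\eqref{eq:chord} gives (i).

For the lower bound in (ii), note that some $[b_{k-1},b_k]$ contains ratios $r<r'$ with $\phi(r')-\phi(r)=|J|/N$. Only $C_k$ has points with ratio in $(b_{k-1},b_k)$. The closed convex set of points on or below its translate must therefore contain the chord of $(r\hat z,\hat z)$ and $(r'\check z,\check z)$. Since $r'-r=O(1/N)$, the function $\phi$ is within $O(N^{-2})$ of its secant on $[r,r']$. The bound follows from~\eqref{eq:chord} and~\eqref{eq:tanh}.

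For the upper bound, space the values $\phi(b_k)$ equally and let every $Z_k$ be $[\check z,\hat z]$. A chord with $z=z'$ passes over each point of $\T$. By~\eqref{eq:chord} and~\eqref{eq:tanh}, the top of the cells exceeds the interpolant by an amount between $0$ and $|J|\tanh(\theta/4)/N$. A translation by $O(N^{-2})$ completes the proof.
\end{proof}

In~\cite{Fravel} the intervals are $Z_k=[R_1,R_2]/\sqrt{1+b_k^2}$ for two radii $R_1<R_2$, and $b_k\ge0$. The condition in (i) then reads $(R_2/R_1)^2\ge(1+b_k^2)/(1+b_{k-1}^2)$. It holds for fine breakpoints, but it can fail for a thin annulus, so it should be added to the hypotheses of their containment theorem. Part (ii) shows that this containment does not pass the accuracy of the interpolant on to LogE.

\section{Optimal Relaxations for Single Ratio Objectives}\label{sec:exact}

A formulation with $\ell$ binary variables covers the graph of $\psi$ by $N$ convex sets. We first show that pairs of points decide whether a part of the graph fits in one such set. We then show that incompatibility of pairs is a partial order. The first step resembles the fact that, for a saddle-shaped quadratic, the approximation error on a triangle is attained on its edges~\cite{ARW}.

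\begin{lemma}\label{lem:pairs}
Let $X\subseteq\B$, and suppose that $\gap(\vv,\vv')\le\eps$ for all $\vv,\vv'\in X$. Then the convex hull of $\{(\vv,\psi(\vv))\mid\vv\in X\}$ lies in $\hyp(\psi+\eps)$.
\end{lemma}
\begin{proof}
Let $(\vv,f)$ be a convex combination of finitely many points $(\vv_i,\psi(\vv_i))$ with $\vv_i\in X$, and let $r=r(\vv)$. Its weights are feasible for the linear program
\[
\max\Big\{\sum_i\lambda_i\psi(\vv_i)\ \Big|\ \boldsymbol\lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_i(y_i-rz_i)=0\Big\}.
\]
There are two equations, so some optimal solution has at most two positive entries. This solution is a point on a chord with ratio $r$ and height at least $f$. Hence $f\le\phi(r)+\eps$.
\end{proof}

For $t_1<t_2<t_3<t_4$ define the cross-ratio
\[
\chi(t_1,t_2,t_3,t_4)=\frac{(t_4-t_1)(t_3-t_2)}{(t_2-t_1)(t_4-t_3)}.
\]
It is increasing in $t_1$ and in $t_3$, and it is preserved by linear-fractional maps. The next lemma is classical in one-dimensional dynamics~\cite[Chapter~IV]{dMvS}. We include its short proof.

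\begin{lemma}\label{lem:cross}
If $a\le t_1<t_2<t_3<t_4\le b$, then $\chi(\phi(t_1),\phi(t_2),\phi(t_3),\phi(t_4))\ge\chi(t_1,t_2,t_3,t_4)$.
\end{lemma}
\begin{proof}
Let $M$ be the increasing linear-fractional function on $[t_1,t_4]$ that agrees with $\phi$ at $t_1,t_2,t_4$. It is an affine rescaling of some $H_c$, so $(M')^{-1/2}$ is affine. By Rolle's theorem, the convex function $(\phi')^{-1/2}-(M')^{-1/2}$ has a zero in $(t_1,t_2)$ and a zero $x\in(t_2,t_4)$. It is thus nonpositive on $[t_2,x]$ and nonnegative on $[x,t_4]$. Consequently $\phi-M$ is nondecreasing on $[t_2,x]$ and nonincreasing on $[x,t_4]$. As it vanishes at $t_2$ and $t_4$, we get $\phi(t_3)\ge M(t_3)$. The claim follows because $M$ preserves $\chi$ and $\chi$ increases in its third argument.
\end{proof}

For $\eps\ge0$, write $\vv\prec_\eps\vv'$ if $r(\vv)<r(\vv')$ and $\gap(\vv,\vv')>\eps$. Points with equal ratios have gap zero. Hence two points are incomparable exactly when their gap is at most $\eps$.

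\begin{proposition}\label{prop:order}
The relation $\prec_\eps$ is transitive.
\end{proposition}
\begin{proof}
Let $\vv_1\prec_\eps\vv_2\prec_\eps\vv_3$, and write $r_i=r(\vv_i)$ and $f_i=\phi(r_i)$. Consider $i<j$, a ratio $x\in(r_i,r_j)$ and a height $u\in(f_i,f_j)$. By~\eqref{eq:chord}, the chord of $\vv_i$ and $\vv_j$ is higher than $u$ at ratio $x$ if and only if
\begin{equation}\label{eq:above}
\frac{z_i}{z_j}>\frac{(r_j-x)(u-f_i)}{(x-r_i)(f_j-u)}.
\end{equation}
By hypothesis, the chord of $\vv_1,\vv_2$ is higher than $u=\phi(x)+\eps$ at some ratio $x\in(r_1,r_2)$. Likewise, the chord of $\vv_2,\vv_3$ is higher than $u'=\phi(x')+\eps$ at some $x'\in(r_2,r_3)$. In particular $f_1<u<f_2<u'<f_3$. Multiplying the two instances of~\eqref{eq:above} gives
\begin{align*}
\frac{z_1}{z_3}&>\frac{(r_2-x)(u-f_1)}{(x-r_1)(f_2-u)}\cdot\frac{(r_3-x')(u'-f_2)}{(x'-r_2)(f_3-u')}\\
&=\frac{(r_3-x)(u-f_1)}{(x-r_1)(f_3-u)}\cdot\frac{\chi(u,f_2,u',f_3)}{\chi(x,r_2,x',r_3)}.
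\end{align*}
The monotonicity of $\chi$ and Lemma~\ref{lem:cross} yield
\[
\chi(u,f_2,u',f_3)\ge\chi(\phi(x),f_2,\phi(x'),f_3)\ge\chi(x,r_2,x',r_3).
\]
Thus~\eqref{eq:above} holds for $(i,j)=(1,3)$. The chord of $\vv_1,\vv_3$ is higher than $\phi(x)+\eps$ at ratio $x$, so $\vv_1\prec_\eps\vv_3$.
\end{proof}

\begin{theorem}[Exact Error]\label{thm:exact}
Assume~\eqref{eq:assume}. For every polygon $\B$ as above and every $\ell\ge0$, with $N=2^\ell$,
\begin{equation}\label{eq:exact}
\elin=\ebin=\max_{\substack{\vv_0,\dots,\vv_N\in\B\\ r(\vv_0)\le\dots\le r(\vv_N)}}\ \min_{1\le k\le N}\ \gap(\vv_{k-1},\vv_k).
\end{equation}
\end{theorem}
\begin{proof}
The maximum exists by continuity and compactness. Call it $E$. If $0\le\eps<E$, a maximizer satisfies $\vv_0\prec_\eps\dots\prec_\eps\vv_N$. By Proposition~\ref{prop:order}, every two of these $N+1$ points have gap greater than $\eps$. Lemma~\ref{lem:pigeon} then gives $\ebin\ge E$.

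For the converse we use Mirsky's partition of an order by height~\cite{Mirsky}. By the definition of $E$, no chain of $\prec_E$ has $N+1$ elements. Let $X_k$ be the set of $\vv\in\B$ such that the longest chain ending at $\vv$ has $k$ elements. The sets $X_1,\dots,X_N$ partition $\B$, and no two points of one set are comparable. Discard any that are empty. By Lemma~\ref{lem:pairs}, the convex hull $G_k$ of the graph of $\psi$ over $X_k$ lies in $\hyp(\psi+E)$.

Fix $e>0$. The bounded convex set $G_k$ can be enclosed in a polytope within any prescribed distance of it. Intersect this polytope with $\B\times\R$. Since $\psi$ is uniformly continuous, we obtain a polytope $P_k$ with $G_k\subseteq P_k\subseteq\hyp(\psi+E+e)$.

It remains to apply the disaggregated logarithmic encoding of~\cite{VAN}. Choose distinct codes $\bomega^k\in\{0,1\}^\ell$, introduce a weight $\lambda_{k,\mathbf w}\ge0$ for each vertex $\mathbf w$ of each $P_k$, and impose
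\[
\sum_{k,\mathbf w}\lambda_{k,\mathbf w}=1,\qquad(\vv,f')=\sum_{k,\mathbf w}\lambda_{k,\mathbf w}\mathbf w,\qquad\bdelta=\sum_{k,\mathbf w}\lambda_{k,\mathbf w}\bomega^k,\qquad f\le f'.
\]
A binary $\bdelta$ is an extreme point of the cube, so it forces all the weight onto one index $k$. We have formulated an $(E+e)$-relaxation, and hence $\elin\le E$.
\end{proof}

For the ratio itself, the maximum has a closed form.

\begin{corollary}\label{cor:ratio}
If $\phi(r)=r$ and $\B=\T$, then $\elin=\ebin=\dfrac{b-a}{N}\tanh\dfrac{\theta}{4N}$.
\end{corollary}
\begin{proof}
In~\eqref{eq:exact} put $d_k=r(\vv_k)-r(\vv_{k-1})$ and $\theta_k=\ln(z_{k-1}/z_k)$. The minimum is zero unless all $d_k$ and $\theta_k$ are positive. In that case the $k$th gap is $d_k\tanh(\theta_k/4)$, by~\eqref{eq:tanh}. The constraints are $\sum d_k\le b-a$ and $\sum\theta_k\le\theta$. The smallest gap is at most the geometric mean of the gaps. By the arithmetic--geometric mean inequality and the concavity of $\tanh$ on $[0,\infty)$, this is at most the stated value. Equal steps attain it.
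\end{proof}

\section{An Explicit Formulation with the Optimal Constant}\label{sec:explicit}

The polytopes in the proof of Theorem~\ref{thm:exact} are defined implicitly. We now give an explicit formulation for $\B=\T$ and evaluate~\eqref{eq:exact} for large $\ell$. For a smaller polygon, one may add the constraint $\vv\in\B$ without increasing the error.

Let $\rho=\phi^{-1}$ and $\gamma=-\rho''/\rho'$, both defined on $J$. With $g=(\phi')^{-1/2}$ we have
\[
\gamma=-2(gg')\circ\rho,\qquad\gamma'=-2\rho'\cdot\big((g')^2+gg''\big)\circ\rho .
\]
By~\eqref{eq:assume}, the function $\gamma$ is nonincreasing, and $\gamma'<0$ wherever $\gamma\neq0$. Define $\sigma>0$ and $\Lambda$ by
\begin{equation}\label{eq:Lambda}
\int_{\{|\gamma|\le\sigma\}}\big(\sigma-\gamma(p)\big)\,dp=2\theta,\qquad
\Lambda=\int_{\{\gamma\ge-\sigma\}}\sqrt{\max\{\gamma(p),\sigma\}}\;dp .
\end{equation}
The first integral is continuous in $\sigma>0$, because $\gamma$ takes each nonzero value at most once. It tends to $0$ as $\sigma\to0$, tends to $\infty$ as $\sigma\to\infty$, and increases strictly once it is positive. So $\sigma$ exists and is unique.

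\subsection{Scaled Planes}
Call a Lipschitz function $S\colon J\to(0,\infty)$ a \emph{weight} if $S\ge|\gamma|$. Given a weight, define
\[
W(p)=\frac12\int_{\phi(a)}^p(S-\gamma),\qquad U(p)=W(p)-\ln\rho'(p).
\]
Then $W'=(S-\gamma)/2\ge0$ and $U'=(S+\gamma)/2\ge0$. For $q\in J$ define also
\[
L_q(\vv)=q+e^{-W(q)}\big(y-\rho(q)z\big),\qquad \xi(\vv)=U(\psi(\vv))-\ln z .
\]
Each $L_q$ is affine in $\vv$. The next lemma shows that $\min_qL_q(\mu\vv)$ equals $\psi(\vv)$ at the scale $\mu=e^{\xi(\vv)}$, and that a nearby scale costs only a second-order error.

\begin{lemma}\label{lem:kernel}
There is a continuous function $K>0$ on $J^2$ with $K(p,q)=\frac12S(p)+O(|p-q|)$ and
\begin{equation}\label{eq:kernel}
e^{U(p)-W(q)}\big(\rho(p)-\rho(q)\big)=d+d^2K(p,q),\qquad\text{where } d=p-q.
\end{equation}
If $p=\psi(\vv)$, $\mu>0$ and $\eta=\mu e^{-\xi(\vv)}-1$, then
\begin{equation}\label{eq:plane}
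L_q(\mu\vv)-p=\eta d+(1+\eta)d^2K(p,q).
\end{equation}
Moreover, as $\eta\to0$, uniformly in $p,q\in J$ and $c\in[\frac12,2]$,
\begin{equation}\label{eq:quad}
\eta d+c\,d^2K(p,q)\ge-\big(1+O(|\eta|)\big)\frac{\eta^2}{2cS(p)}.
\end{equation}
\end{lemma}
\begin{proof}
For $p\ne q$, define $K$ by~\eqref{eq:kernel}. Since $\rho'=e^{W-U}$,
\[
d^2K(p,q)=\int_q^p\big(e^{V(x)}-1\big)\,dx,\qquad V(x)=U(p)-U(x)+W(x)-W(q).
\]
The functions $U$ and $W$ are nondecreasing, so $d\,V(x)\ge0$ for $x$ between $q$ and $p$. Also $V(p)+V(q)=\int_q^pS\neq0$. Hence $K(p,q)>0$. Because $U'$ and $W'$ are Lipschitz,
\[
V(x)=U'(p)(p-x)+W'(p)(x-q)+O(d^2).
\]
Integration gives $K(p,q)=\frac12S(p)+O(|d|)$, so $K$ extends continuously and positively to the diagonal.

Identity~\eqref{eq:plane} follows from~\eqref{eq:kernel} on substituting $y=\rho(p)z$ and $\mu z=(1+\eta)e^{U(p)}$.

If the left side of~\eqref{eq:quad} is negative, then $|d|\le2|\eta|/\min K$, and so $K(p,q)=(1+O(|\eta|))S(p)/2$. Completing the square shows that the left side is at least $-\eta^2/(4cK(p,q))$, which proves~\eqref{eq:quad}.
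\end{proof}

\subsection{Choosing the Scales}
For the rest of this section use the weight $S=\max\{|\gamma|,\sigma\}$, and let $p^*=\max\{p\in J\mid\gamma(p)\ge-\sigma\}$. On $[\phi(a),p^*]$ we have $S=\max\{\gamma,\sigma\}$, which is nonincreasing. To the right of $p^*$ we have $S=-\gamma$ and hence $U'=0$. Together with~\eqref{eq:Lambda}, this gives
\begin{equation}\label{eq:ends}
W(p^*)=\theta,\qquad U(p^*)=U(\phi(b)),\qquad\int_{\phi(a)}^{p^*}\sqrt S=\Lambda.
\end{equation}
Define $\phi(a)=p_0<\dots<p_N=p^*$ and numbers $\xi_k$, $h_k$ by
\[
\int_{p_{k-1}}^{p_k}\sqrt S=\frac\Lambda N,\qquad\xi_k=U(p_k)+W(p_k)-\ln\hat z,\qquad h_k=\xi_k-\xi_{k-1}=\int_{p_{k-1}}^{p_k}S.
\]

\begin{lemma}\label{lem:strips}
We have $h_1\ge\dots\ge h_N>0$. For each $\vv\in\T$ there is an index $k$ with $\xi(\vv)\in[\xi_{k-1},\xi_k]$, and for this index
\[
h_k^2\le\big(1+O(1/N)\big)\,S(\psi(\vv))\,\Lambda^2/N^2 .
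\]
\end{lemma}
\begin{proof}
Since $S$ is nonincreasing on $[p_0,p_N]$,
\[
\sqrt{S(p_k)}\,\Lambda/N\le h_k\le\sqrt{S(p_{k-1})}\,\Lambda/N .
\]
This proves the first claim. By~\eqref{eq:ends} and the monotonicity of $U$,
\[
\xi_0=U(\phi(a))-\ln\hat z\le\xi(\vv)\le U(\phi(b))-\ln\check z=\xi_N,
\]
so the index $k$ exists. The weight is Lipschitz and at least $\sigma$, and $p_k-p_{k-1}=O(1/N)$. Thus $S(p_{k-1})\le(1+O(1/N))S(p_k)$.

It remains to show that $S(p_k)\le S(p)$ for $p=\psi(\vv)$. This is clear if $S(p_k)=\sigma$. Otherwise $S=\gamma>\sigma$ on $[p_0,p_k]$, so $W(p_k)=0$ and $U'(p_k)>0$. Then
\[
U(p)-\ln\hat z\le\xi(\vv)\le\xi_k=U(p_k)-\ln\hat z .
\]
This forces $p\le p_k$, and therefore $S(p)\ge S(p_k)$.
\end{proof}

\begin{framed}
\begin{technique}[Scaled-Plane Relaxation]\label{tech:scaled}
List the binary codes of length $\ell$ as $\bomega^1,\dots,\bomega^N$. Let $Q$ consist of $n+1$ equally spaced points of $J$, including both endpoints. Put
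\[
\mu_k=e^{(\xi_{k-1}+\xi_k)/2},\qquad\eps_0=\max_{\vv\in\T}\ \min_{1\le k\le N}\ \max_{q\in J}\ \big(\psi(\vv)-L_q(\mu_k\vv)\big).
\]
With $\bdelta\in\{0,1\}^\ell$, $\lambda_k\ge0$ and $\vv^k\in\lambda_k\T$ for each $k$, impose
\begin{gather}
\sum_k\lambda_k=1,\qquad\bdelta=\sum_k\lambda_k\bomega^k,\qquad\vv=\sum_k\vv^k,\qquad\tilde\vv=\sum_k\mu_k\vv^k,\label{eq:select}\\
f\le\eps_0+L_q(\tilde\vv)\qquad\text{for all }q\in Q.\label{eq:cuts}
\end{gather}
\end{technique}
\end{framed}

\begin{proposition}\label{prop:scaled}
Approximation~\ref{tech:scaled} is a linear formulation of size $O(N+n)$ of an $(\eps_0+O(n^{-2}))$-relaxation, and $\eps_0\le(1+O(1/N))\Lambda^2/(8N^2)$.
\end{proposition}
\begin{proof}
Constraints~\eqref{eq:select} say that $\vv\in\T$ and $\tilde\vv=\mu_k\vv$ for some $k$. By the definition of $\eps_0$, every point of $\hyp(\psi)$ is feasible.

Conversely, take a feasible point with scale $\mu_k$, and use the notation of Lemma~\ref{lem:kernel}. There are points of $Q$ within distance $|J|/n$ of $p$ on both sides of $p$ (possibly equal to $p$). Choose one, $q$, with $\eta d\le0$. By~\eqref{eq:kernel}, the number $d+d^2K$ has the sign of $d$. Hence~\eqref{eq:plane} and~\eqref{eq:cuts} give
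\[
f-p-\eps_0\le\eta(d+d^2K)+d^2K\le d^2K=O(n^{-2}).
\]

To bound $\eps_0$, take $\vv\in\T$ and the index $k$ from Lemma~\ref{lem:strips}. For the scale $\mu_k$ we have $|\eta|\le e^{h_k/2}-1$, so $\eta^2\le(1+O(1/N))S(p)\Lambda^2/(4N^2)$. Now apply~\eqref{eq:plane} and~\eqref{eq:quad} with $c=1+\eta$.
\end{proof}

With $n=N$, this formulation has the same order of size as LogE and error $O(4^{-\ell})$. With larger $n$ its leading constant cannot be improved.

\begin{theorem}[Optimal Constant]\label{thm:constant}
Assume~\eqref{eq:assume} and let $\B=\T$. Each of $\elin$, $\ebin$ and $\eint$ equals
\[
\big(1+O(2^{-\ell})\big)\frac{\Lambda^2}{8\cdot4^{\ell}},
\]
where $\Lambda$ is given by~\eqref{eq:Lambda}.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:scaled} with $n=\lceil N^{3/2}\rceil$ gives the upper bound on $\elin$. We prove the lower bound on $\eint$.

For $k=0,\dots,N$ let $\vv_k=\hat ze^{-W(p_k)}(\rho(p_k),1)$. These points lie in $\T$ by~\eqref{eq:ends}, and $\psi(\vv_k)=p_k$. Fix $i<j$, put $\Delta=p_j-p_i$, and let $p\in[p_i,p_j]$ be the value of $\psi$ at $(\vv_i+\vv_j)/2$. This midpoint has ratio $\rho(p)$, which means that
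\[
\sum_{k\in\{i,j\}}e^{-W(p_k)}\big(\rho(p)-\rho(p_k)\big)=0 .
\]
Multiply by $e^{U(p)}$ and use~\eqref{eq:kernel}. The midpoint gap is then
\[
\frac{p_i+p_j}2-p=\frac12\sum_{k\in\{i,j\}}(p-p_k)^2K(p,p_k)\ge\frac{\Delta^2}4\min_{k\in\{i,j\}}K(p,p_k).
\]
If $\Delta^2\min_{J^2}K\ge\Lambda^2/(2N^2)$, this is at least $\Lambda^2/(8N^2)$. Otherwise $\Delta=O(1/N)$. In that case the midpoint gap is at least $(1-O(1/N))S(p)\Delta^2/8$ by Lemma~\ref{lem:kernel}, while
\[
\frac\Lambda N\le\int_{p_i}^{p_j}\sqrt S\le\big(1+O(1/N)\big)\sqrt{S(p)}\,\Delta .
\]
So every pair has midpoint gap at least $(1-O(1/N))\Lambda^2/(8N^2)$. Lemma~\ref{lem:pigeon} completes the proof.
\end{proof}

\begin{remark}
For $\phi(r)=r$ we have $\gamma=0$ and $\Lambda^2=2\theta(b-a)$, in agreement with Corollary~\ref{cor:ratio}. For the probit curve $\phi(r)=\Phi(6.826\,r-2.827)$ of~\cite{Fravel}, take $[a,b]=[0,1]$ and let $z$ vary by $\pm10\%$. Then $\sigma\approx1.2$ and $\Lambda\approx1.25$. The leading term of the optimal error is about $0.2\cdot4^{-\ell}$, against about $0.05\cdot2^{-\ell}$ for the best LogE relaxation. At $\ell=7$ these terms differ by a factor of roughly $30$.
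\end{remark}

\begin{model}[Scaled-Plane Relaxation of the Redistricting Problem]\label{model:scaled}
Let $s=1$, and suppose that $(y_j,z_j)\in\T$ for every district of every feasible plan. With $\Rel$ the relaxation from Approximation~\ref{tech:scaled}, solve
\[
\max\Big\{\sum_{j=1}^mf_j\ \Big|\ (\x,\mathbf y,\mathbf z)\in\mathscr S,\quad(y_j,z_j,f_j)\in\Rel\ \text{ for }j=1,\dots,m\Big\}.
\]
\end{model}

\begin{corollary}
For $n=\lceil N^{3/2}\rceil$, the value of Model~\ref{model:scaled} is an upper bound on~\eqref{eq:problem} and exceeds it by at most $(1+O(2^{-\ell}))\,m\Lambda^2/(8\cdot4^\ell)$.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:scaled} to each district and add the errors.
\end{proof}

\section{Polylogarithmic Size Relaxations for Single Ratio Objectives}\label{sec:compact}

Both~\eqref{eq:select} and~\eqref{eq:cuts} have size exponential in $\ell$. We shrink the first by using scales in geometric progression. For the second we use the following lemma, which is proved in Appendix~\ref{app:lp} from the polyhedral approximation of Ben-Tal and Nemirovski~\cite{BN}. Here \emph{analytic} means real analytic on a neighborhood of the set in question.

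\begin{lemma}\label{lem:lp}
Fix a compact interval $I$, analytic functions $g_0,\dots,g_n$ on $I$, an analytic function $K>0$ on $I^2$, a bounded box $X\subset\R^n$ and $\tau\in(0,1)$. Put $P_\x=g_0+\sum_ix_ig_i$. Call $\x\in X$ \emph{certified} if there are $p\in I$, $c\in[0,2]$ and an affine function $A$ such that, for all $q\in I$,
\[
P_\x(q)=A(q)+c(p-q)^2K(p,q)\qquad\text{and}\qquad A(q)+(1-\tau)c(p-q)^2K(p,q)\ge0 .
\]
For each $e\in(0,\frac12)$ there is a linear system of size $O(\log^2(1/e))$ whose projection onto $\x$ contains every certified point, and contains only points of $X$ with $P_\x\ge-e$ on $I$.
\end{lemma}

\begin{theorem}\label{thm:compact}
Assume~\eqref{eq:assume}, let $\phi$ be analytic, and let $\B=\T$. For every fixed $\tau>0$ and all sufficiently large $\ell$, there is a linear formulation with $\ell$ binary variables, size $O(\ell^2)$ and error at most $(1+\tau)\Lambda^2/(8\cdot4^\ell)$.
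\end{theorem}
\begin{proof}
We may assume $\tau<\frac14$. It suffices to obtain the factor $1+O(\tau)$ with an absolute implied constant.

\emph{Step 1: An analytic weight.} Apply Lemma~\ref{lem:strips} with a fixed number $N_0=2^{\ell_0}$ of intervals, so large that its factor $1+O(1/N_0)$ is at most $1+\tau$. Call these intervals \emph{blocks}, and extend the last one to the right by $\tau h_{N_0}$. By the Weierstrass theorem there is a polynomial $\tilde S$ with
\[
S\le\tilde S\le S+2\tau h_{N_0}/|J|\qquad\text{on }J.
\]
It is a weight, and its function $\tilde\xi$ satisfies $0\le\tilde\xi-\xi\le\tau h_{N_0}$. The lengths $h_k$ are nonincreasing. Hence, for each $\vv\in\T$, the number $\tilde\xi(\vv)$ lies in a block whose length $h$ satisfies
\begin{equation}\label{eq:block}
h^2\le(1+\tau)^3\,\tilde S(\psi(\vv))\,\Lambda^2/N_0^2 .
\end{equation}
From now on $U$, $W$, $L_q$, $K$ and $\eta$ refer to $\tilde S$. The functions $\rho$, $U$ and $W$ are analytic. So is $K$, since~\eqref{eq:kernel} expresses $(p-q)^2K$ as an analytic function that vanishes to second order on the diagonal.

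\emph{Step 2: Selecting a scale.} Divide each block into $N/N_0$ equal intervals, and use the exponentials of their midpoints as the $N$ scales. By~\eqref{eq:block}, for large $\ell$ each $\vv\in\T$ has a scale with
\begin{equation}\label{eq:eta}
\eta^2\le\big(1+O(\tau)\big)\,\tilde S(\psi(\vv))\,\Lambda^2/(4N^2).
\end{equation}
The scales of block $k$ form a geometric progression. They can be written as $\alpha_k\prod_{i>\ell_0}\nu_{ki}^{\delta_i}$ with positive constants $\alpha_k$, $\nu_{ki}$ and binary $\delta_{\ell_0+1},\dots,\delta_\ell$. For each block, start from $\mathbf w=\alpha_k\vv$ and apply the maps $\mathbf w\mapsto\mathbf w+(\nu_{ki}-1)\delta_i\mathbf w$ in turn. Each product of a binary variable and a bounded variable is modeled exactly by four linear inequalities. Big-$M$ constraints on $\delta_1,\dots,\delta_{\ell_0}$ then set $\tilde\vv$ equal to one of the $N_0$ results. Together with $\vv\in\T$, this replaces~\eqref{eq:select} by a system of size $O(\ell)$.

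\emph{Step 3: Imposing the planes.} Use~\eqref{eq:eta} and~\eqref{eq:quad} with $c=(1-\tau)(1+\eta)$. They provide a constant $\eps_1=(1+O(\tau))\Lambda^2/(8N^2)$ such that, for each $\vv\in\T$ with its scale and with $p=\psi(\vv)$,
\begin{equation}\label{eq:cert}
\eps_1+\eta(p-q)+(1-\tau)(1+\eta)(p-q)^2K(p,q)\ge0\qquad\text{for all }q\in J.
\end{equation}
Apply Lemma~\ref{lem:lp} with
\[
I=J,\qquad\x=(\tilde\vv,f'-\eps_1),\qquad P_\x(q)=L_q(\tilde\vv)-(f'-\eps_1),\qquad e=8^{-\ell},
\]
and add the constraint $f\le f'$. The scales are bounded independently of $\ell$, so one box $X$ contains all such $\x$ with $f'\in J$.

By~\eqref{eq:plane} and~\eqref{eq:cert}, the point with $f'=\psi(\vv)$ and the scale of $\vv$ is certified. Thus all of $\hyp(\psi)$ is feasible. Conversely, $L_q(\mu\vv)=q$ for $q=\psi(\vv)$ and every $\mu$, so each feasible point satisfies $f\le\psi(\vv)+\eps_1+8^{-\ell}$. The total size is $O(\ell^2)$.
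\end{proof}

\section{Multi-Ratio Objectives}\label{sec:multi}

Fix $s\ge1$, and let $\B=\B_1\times\dots\times\B_s$ be a product of polygons as in Section~\ref{sec:prelim}, with $r(\B_t)=[a_t,b_t]$. Let
\[
\psi(\vv_1,\dots,\vv_s)=\phi\big(r(\vv_1)+\dots+r(\vv_s)\big).
\]
We now assume only that $\phi\in C^2$ and $\phi'>0$ on $[\sum a_t,\sum b_t]$. Relaxations and their errors are defined as before.

An exponential substitution, of the kind familiar from signomial programming, moves all of the nonconvexity into the individual ratios. Choose $\kappa>0$ with $\kappa>\max\phi''/\phi'$. Let $I=[e^{\kappa\sum a_t},e^{\kappa\sum b_t}]$ and define $F(g)=\phi(\kappa^{-1}\ln g)$ on $I$. This function is increasing, and it is concave because
\[
F''(g)=\frac{(\phi''-\kappa\phi')(\kappa^{-1}\ln g)}{(\kappa g)^2}<0 .
\]

\begin{framed}
\begin{technique}[Multi-Ratio Relaxation]\label{tech:multi}
Let $s'\ge s$ be a power of two and let $\phi_0(r)=e^{s'\kappa r}$, which satisfies~\eqref{eq:assume}. For each $t$, let $\Rel_t$ be a relaxation of the hypograph of $\phi_0(r(\vv_t))$ over $\B_t$ that uses $\lfloor\ell/s\rfloor$ binary variables. Impose
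\begin{gather}
(\vv_t,u_t)\in\Rel_t,\qquad\phi_0(a_t)\le u_t\le\phi_0(b_t)\qquad\text{for }t=1,\dots,s,\notag\\
g\in I,\qquad g\le(u_1\cdots u_s)^{1/s'},\qquad f\le F(g).\label{eq:convex}
\end{gather}
\end{technique}
\end{framed}

\begin{theorem}\label{thm:multi}
Each of $\elin$, $\ebin$ and $\eint$ is $\Theta(4^{-\ell/s})$. If $\phi$ is analytic, this order is attained by linear formulations with $\ell$ binary variables and size $O(\ell^2)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Enclose each $\B_t$ in a trapezoid with the same range of ratios. Proposition~\ref{prop:scaled} then supplies $\Rel_t$ with error $O(4^{-\ell/s})$. Write $r_t=r(\vv_t)$. Every point of $\hyp(\psi)$ is feasible in Approximation~\ref{tech:multi}, with $u_t=\phi_0(r_t)$ and $g=e^{\kappa\sum r_t}$. The two functions on the right in~\eqref{eq:convex} are increasing and Lipschitz on their fixed domains. Hence $u_t\le\phi_0(r_t)+O(4^{-\ell/s})$ for all $t$ implies $f\le\psi+O(4^{-\ell/s})$. Both functions are also concave, so each can be replaced by finitely many tangent planes at an additional error of $O(4^{-\ell})$.

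\emph{Size.} For analytic $\phi$, take $\Rel_t$ from Theorem~\ref{thm:compact}. Pad $u_1,\dots,u_s$ with ones to length $s'$, and write the geometric mean as a binary tree of constraints $w\le\sqrt{w'w''}$ with all variables in a fixed compact subinterval of $(0,\infty)$. Each constraint is the cone inequality $\|(2w,w'-w'')\|_2\le w'+w''$. By~\eqref{eq:BN} in the appendix, it has a linear relaxation of size $O(\ell)$ that implies $w\le\sqrt{w'w''}+O(4^{-\ell})$.

For $f\le F(g)$, apply Lemma~\ref{lem:lp} with $\x=(g,f')$, $P_\x(q)=F(q)+F'(q)(g-q)-f'$ and $e=4^{-\ell}$, and add $f\le f'$. By Taylor's formula, a point with $f'=F(g)$ is certified by $p=g$, $c=1$, $A=0$ and
\[
K(p,q)=-\int_0^1(1-\lambda)F''\big(q+\lambda(p-q)\big)\,d\lambda>0 .
\]
Taking $q=g$ shows that every feasible point has $f\le F(g)+4^{-\ell}$.

\emph{Lower bound.} Fix an interior point of $\B$, with coordinates $(y_t,z_t)$ and ratios $r_t$, and fix $M>0$. To $\x\in\R^s$ associate the direction
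\[
\dot z_t=-Mz_tx_t,\qquad\dot y_t=z_tx_t+r_t\dot z_t .
\]
This map is linear and injective. Along the direction, the $t$th ratio has first derivative $x_t$ and second derivative $2Mx_t^2$. The second derivative of $\psi$ is therefore
\[
\phi''\cdot\Big(\sum_tx_t\Big)^2+2M\phi'\cdot\sum_tx_t^2,
\]
which is positive definite for large $M$. Thus $\psi$ is strongly convex on an affine image of an $s$-dimensional cube inside $\B$. Take a uniform grid in this cube with $\lfloor2^{\ell/s}\rfloor+1$ points per side. It has more than $2^\ell$ points, and every two of them have midpoint gap $\Omega(4^{-\ell/s})$. Lemma~\ref{lem:pigeon} gives $\eint=\Omega(4^{-\ell/s})$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The results can be summarized as follows.
\begin{enumerate}
\item \textbf{Single Ratio Objectives}: For the probit objective and its relatives, the best error with a given number of binary variables is the max--min value~\eqref{eq:exact}. Nonlinear convex constraints do not lower it, and general integer variables do not lower its leading term on $\T$.
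\item \textbf{Sectors and Scales}: Dividing the domain into sectors, as LogE does, gives error of order $2^{-\ell}$. Selecting a scale gives order $4^{-\ell}$ with the optimal constant.
\item \textbf{Multi-Ratio Objectives}: The optimal order is $4^{-\ell/s}$. For the two-ratio partisan objective of~\cite{Fravel}, error $\eps$ per district takes $\log_2(1/\eps)+O(1)$ binary variables, where the stepwise model uses on the order of $1/\eps$.
\end{enumerate}

\subsection{Future Work}
We have not determined the leading constant for $s\ge2$, where the proof of Lemma~\ref{lem:pairs} no longer reduces to pairs. We also do not know whether the size $O(\ell^2)$ can be lowered to $O(\ell)$. The constant hidden in that size bound may be large, so Approximation~\ref{tech:scaled} is the natural candidate for experiments on county-level data.

\appendix
\section{Small Linear Systems and a Proof of Lemma~\ref{lem:lp}}\label{app:lp}

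We use two published results. First, Ben-Tal and Nemirovski~\cite{BN} construct, for each integer $D\ge1$, a linear system of size $O(D)$ whose projection $\Pi_D\subset\R^3$ satisfies
\begin{equation}\label{eq:BN}
\{\mathbf w\mid\|(w_1,w_2)\|_2\le w_3\}\subseteq\Pi_D\subseteq\{\mathbf w\mid\|(w_1,w_2)\|_2\le(1+2^{-D})w_3\}.
\end{equation}
Second, by the theorem of Luk\'acs~\cite[Section~1.21]{Szego}, a polynomial of degree at most two that is nonnegative on $[-1,1]$ is the square of an affine function plus a nonnegative multiple of $1-t^2$. We certify nonnegativity by sums of such quadratics times fixed nonnegative multipliers. Certificates of this kind underlie second-order cone representations of convex sets; see~\cite{Scheiderer}.

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
\emph{Step 1: Short intervals.} By compactness, the functions $g_i$ and $K(p,\cdot)$ for $p\in I$ extend holomorphically, with a common bound, to a common complex neighborhood of $I$. Divide $I$ into a fixed number of equal intervals, and parametrize each affinely by $t\in[-1,1]$. If the intervals are short enough, Cauchy's estimates give the following on each of them. The coefficient of $t^j$ in $P_\x$ is $O(2^{-j})$, uniformly in $\x\in X$. For every $p\in I$, the expansion $K(p,q)=\sum_jK_jt^j$ satisfies
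\begin{equation}\label{eq:cauchy}
|K_j|\le\tfrac\tau2\,2^{-j}K_0\qquad\text{for }j\ge1 .
\end{equation}
We construct a system for one interval. The final system is the conjunction of these systems and $\x\in X$.

\emph{Step 2: Quadratics.} For a constant $C$ to be chosen, let $\mathscr Q$ be the set of polynomials
\[
\alpha+2\beta t+\zeta t^2+\nu(1-t^2)\qquad\text{with}\quad\nu\ge0,\quad\alpha+\zeta\le C,\quad(2\beta,\alpha-\zeta,\alpha+\zeta)\in\Pi_D .
\]
Membership in $\mathscr Q$ is described by a linear system of size $O(D)$. The number $\alpha+\zeta$ is the mean of the values at $t=\pm1$. So, by the theorem of Luk\'acs, $\mathscr Q$ contains every quadratic whose values on $[-1,1]$ lie in $[0,C]$. Conversely, by~\eqref{eq:BN} the least eigenvalue of $\left(\begin{smallmatrix}\alpha&\beta\\ \beta&\zeta\end{smallmatrix}\right)$ is at least $-C2^{-D-1}$. Every member of $\mathscr Q$ is therefore at least $-C2^{-D}$ on $[-1,1]$.

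\emph{Step 3: The system.} Let $P_\x^D$ be the Taylor polynomial of $P_\x$ of degree $D$ in $t$. Its coefficients are affine in $\x$. Introduce $Q_0,Q_1^\pm,\dots,Q_D^\pm\in\mathscr Q$ and require
\begin{equation}\label{eq:system}
\Big\|P_\x^D-Q_0-\sum_{j=1}^D\big((1+t^j)Q_j^++(1-t^j)Q_j^-\big)\Big\|_1\le C2^{-D},
\end{equation}
where $\|\cdot\|_1$ is the sum of the absolute values of the coefficients. This is a linear system of size $O(D^2)$. Since $0\le1\pm t^j\le2$ on $[-1,1]$, every solution has $P_\x\ge-O(D2^{-D})$ there. For a suitable $D=O(\log(1/e))$, this gives $P_\x\ge-e$.

\emph{Step 4: Certified points are feasible.} Let $\x$ be certified by $p$, $c$ and $A$, and regard $q$ as an affine function of $t$. Put
\[
Q_j^\pm=c(p-q)^2\max\{\pm K_j,0\},\qquad Q_0=A(q)+c(p-q)^2\Big(K_0-\sum_{j=1}^D|K_j|\Big).
\]
By~\eqref{eq:cauchy}, for $t\in[-1,1]$ we have
\[
K_0-\sum_{j=1}^D|K_j|\ge(1-\tfrac\tau2)K_0\ge(1-\tau)(1+\tfrac\tau2)K_0\ge(1-\tau)K(p,q).
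\]
Hence $Q_0\ge0$ on $[-1,1]$, and clearly $Q_j^\pm\ge0$. These quadratics are bounded independently of $\x$ and $D$, because $A=P_\x-c(p-q)^2K$ is. They belong to $\mathscr Q$ once $C$ is large enough. Finally,
\[
Q_0+\sum_{j=1}^D\big((1+t^j)Q_j^++(1-t^j)Q_j^-\big)=A(q)+c(p-q)^2\sum_{j=0}^DK_jt^j .
\]
Both this polynomial and $P_\x^D$ differ from the power series of $P_\x$ by $O(2^{-D})$ in the norm $\|\cdot\|_1$. Thus~\eqref{eq:system} holds for a constant $C$ that is independent of $\x$ and $D$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Fravel} J.~Fravel, R.~Hildebrand, N.~Goedert, L.~Travis, M.~Pierson. Optimizing representation in redistricting: dual bounds for partitioning problems with non-convex objectives. arXiv:2305.17298.

\bibitem{VAN} J.~P.~Vielma, S.~Ahmed, G.~Nemhauser. Mixed-integer models for nonseparable piecewise-linear optimization: unifying framework and extensions. \emph{Operations Research} 58 (2010), 303--315.

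\bibitem{VN} J.~P.~Vielma, G.~L.~Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. \emph{Mathematical Programming} 128 (2011), 49--72.

\bibitem{LHH} B.~Lyu, I.~V.~Hicks, J.~Huchette. Building formulations for piecewise linear relaxations of nonlinear functions. arXiv:2304.14542.

\bibitem{BHH} B.~Beach, R.~Hildebrand, J.~Huchette. Compact mixed-integer programming formulations in quadratic optimization. arXiv:2011.08823.

\bibitem{Beach} B.~Beach, R.~Burlacu, A.~B\"armann, L.~Hager, R.~Hildebrand. Enhancements of discretization approaches for non-convex mixed-integer quadratically constrained quadratic programming: Part~I. arXiv:2211.00876.

\bibitem{ARW} D.~Atariah, G.~Rote, M.~Wintraecken. Optimal triangulation of saddle surfaces. arXiv:1511.01361.

\bibitem{BHHtri} R.~Burlacu, L.~Hager, R.~Hildebrand. Optimal triangulations for piecewise linear approximations of non-convex variable products. arXiv:2604.04026.

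\bibitem{HLT} T.~He, S.~Liu, M.~Tawarmalani. Convexification techniques for fractional programs. arXiv:2310.08424.

\bibitem{ZHT} H.~Zhu, T.~He, M.~Tawarmalani. Axis-aligned relaxations for mixed-integer nonlinear programming. arXiv:2603.18458.

\bibitem{LVZ} M.~Lubin, J.~P.~Vielma, I.~Zadik. Mixed-integer convex representability. \emph{Mathematics of Operations Research} 47 (2022), 720--749. arXiv:1706.05135.

\bibitem{DNL} A.~Duguet, S.~U.~Ngueveu, F.~Lamothe. On the minimum number of linear pieces required to approximate nonlinear functions under an accuracy constraint. arXiv:2609.28794.

\bibitem{dMvS} W.~de~Melo, S.~van~Strien. \emph{One-Dimensional Dynamics}. Springer, 1993.

\bibitem{Mirsky} L.~Mirsky. A dual of Dilworth's decomposition theorem. \emph{American Mathematical Monthly} 78 (1971), 876--877.

\bibitem{BN} A.~Ben-Tal, A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research} 26 (2001), 193--205.

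\bibitem{Szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society, 1975.

\bibitem{Scheiderer} C.~Scheiderer. Second-order cone representation for convex sets in the plane. \emph{SIAM Journal on Applied Algebra and Geometry} 5 (2021), 114--139.

\end{thebibliography}

\end{document}
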